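# The Lack of A Priori Distinctions Between Learning Algorithms: A Proof by Counting in Cycles

Claude

*Autonomous unpublished manuscript*

This paper gives a one-paragraph proof of Wolpert's no-free-lunch theorem for supervised learning, in its original generality. Targets, hypotheses, and learning algorithms may be stochastic, the likelihood may be any vertical one, and the loss may be any homogeneous one. The conclusion is the whole distribution of the off-training-set cost. The proof sorts the complete outcomes of the learning experiment into cycles of equally likely members, with every possible test output occurring once per cycle. It needs no preliminary lemma, posterior, or independence property of the uniform measure. The same cycles give all nine of Wolpert's no-free-lunch theorems, and show that his symmetry condition on averages over priors is not necessary.

> "The contrary of every matter of fact is still possible." David Hume, *An Enquiry Concerning Human Understanding*, Section IV, part 1.

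## 1 Introduction

Accounts of the no-free-lunch (NFL) theorem usually explain a special case. Take a noise-free Boolean target, fix the training inputs, and flip the target's value at one unseen input. The learner cannot tell the two targets apart, so at that input it is right about exactly one of them.

The main theorem of Wolpert (1996), his Theorem 2, says considerably more. Its targets form a continuum and do not determine the test output. The training inputs may be chosen in response to earlier outputs, and the distribution of the test input may depend on the whole training set. The loss need not be zero-one, or even symmetric. Can this theorem be proved as directly as the Boolean case?

It can, if one changes the objects being matched. I will match complete runs of the experiment, which include the test input and the test output as well as the target. Moving the target and its sampled output together leaves the probability of a run unchanged, and the theorem reduces to counting the members of one cycle.

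Section 2 fixes the formalism. Section 3 proves the main theorem and then treats its variants, whose short verifications are collected in Appendix A. Section 4 compares the proof with the simplest earlier ones. Results from Wolpert (1996) carry the prefix W, so the main theorem is Theorem W2. None of them is used in any proof here.

The NFL theorems go back to Wolpert (1992, 1996), and Schaffer (1994) presented a version as a conservation law. The closest predecessor of the present proof is the pairing argument recalled above. It appears in Shalev-Shwartz and Ben-David (2014, Section 5.1), and recently in Daga and Ramu (2026), who credit Franco. Sterkenburg and Grünwald (2021) describe a version for stochastic binary targets, referring to Rao *et al.* (1995) for details. Wolpert's own proofs also use symmetry among outputs and among priors, as one step in longer calculations. Counting by cycles is a standard device, familiar from McKay (1959). What I add is its application to whole runs, which makes the other steps unnecessary.

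## 2 The Formalism

The setting is Wolpert's extended Bayesian formalism. Only the word "run" is new.

### 2.1 Training Sets and Targets

1. The input space $\mathbf X$ is finite or countable. The output space $\mathbf Y$ has $r<\infty$ elements. Number them $0,\dots,r-1$ in any order, and add them modulo $r$. The loss need not respect this addition.

2. A *target* $f$ assigns to each input $x$ a distribution $f(x,\cdot)$ over $\mathbf Y$, called its row at $x$. The uniform measure $df$ is normalized volume on the product of the row simplices (the product measure, if $\mathbf X$ is infinite). All functions and kernels below are taken to be measurable.

3. A *training set* $d$ is a list of $m$ input–output pairs, and $d_{\mathbf X}$ is its set of inputs. It is drawn from a likelihood $P(d\mid f)$. The likelihood is *vertical* if $P(d\mid f)=P(d\mid f')$ whenever $f$ and $f'$ have the same rows on $d_{\mathbf X}$.

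### 2.2 The Learning Algorithm and the Cost

4. A *hypothesis* $h$ is an object of the same kind as a target. A *learning algorithm* is any distribution $P(h\mid d)$, point masses included.

5. A test input $q$ is drawn from a distribution $P(q\mid d)$. The error is *off-training-set* (OTS) if this distribution vanishes on $d_{\mathbf X}$. (As in the original theorem, this presupposes that the training set leaves some input unseen.)

6. The guess $y_H$ and the test output $y_F$ are drawn independently from $h(q,\cdot)$ and $f(q,\cdot)$. The *cost* is $C=L(y_H,y_F)$. The loss $L$ is *homogeneous* if, for each $c$, the number of outputs $y$ with $L(y_H,y)=c$ is the same for every $y_H$. That number is written $\Lambda(c)$.

### 2.3 Runs

7. A *run* is a complete outcome $\omega=(f,d,h,q,y_H,y_F)$. Draw $f$ uniformly and the other entries as described above. Relative to $df$, the run then has weight
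$$
P(d\mid f)\;P(h\mid d)\;P(q\mid d)\;h(q,y_H)\;f(q,y_F). \tag{2.1}
$$
By definition, the uniform average of $P(c\mid f,m)$ over targets is the probability that this random run has cost $c$.

## 3 The No-Free-Lunch Theorems

### 3.1 Averaging over Target Distributions

**Theorem 1 (Theorem W2).** *Suppose that the error is OTS, the likelihood is vertical, and the loss is homogeneous. Then every learning algorithm satisfies*
$$
\int df\,P(c\mid f,m)=\Lambda(c)/r\qquad\text{for all }c.
$$

**Proof.** *Turn* a run by adding 1 to $y_F$ and shifting row $q$ of the target along with it. That is, replace $f$ by the target $f^q$ that has $f^q(q,y+1)=f(q,y)$ for all $y$ and agrees with $f$ in every other row. For each $q$ this permutes the coordinates of $f$, so it preserves $df$. It also preserves each factor of (2.1): the first by verticality, since $q\notin d_{\mathbf X}$; the last by construction; and the rest because their arguments do not move. Now $r$ turns restore the run, having taken $y_F$ once through $\mathbf Y$ with $y_H$ fixed. So the runs fall into cycles of $r$ equally likely members, and by homogeneity exactly $\Lambda(c)$ members of each cycle have cost $c$. QED.

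In symbols, with $T$ the turn and $\delta$ the Kronecker delta, the count in the last sentence is
$$
\sum_{k=0}^{r-1}\delta[c,\,C(T^k\omega)]=\Lambda(c). \tag{3.1}
$$
"Equally likely" means that $T$ preserves the distribution of runs. Each of the $r$ terms therefore has expectation $P(C=c)$, and so $rP(C=c)=\Lambda(c)$.

A turn moves nothing that the learner sees or does. Conditioning on such things keeps or discards whole cycles, which gives the Bayesian forms of the theorem (see Appendix A).

**Corollary 1 (Theorems W3 and W9, Corollary W1).** *Under the hypotheses of Theorem 1 and a uniform prior on $f$, the cost is independent of $(d,h,q,y_H)$. In particular, $P(c\mid m)$, $P(c\mid d)$, $P(c\mid s,d)$, and $P(c\mid s,m)$ all equal $\Lambda(c)/r$ almost surely, where $s$ is any function of $d$ and $h$.*

For example, $s$ may be the empirical error, or a signal that the algorithm declines to guess.

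The OTS and verticality assumptions were used only for the first factor of (2.1). That factor is absent when $d$ is held fixed as $f$ varies.

**Corollary 2 (Theorem W1).** *If the loss is homogeneous, then $\int df\,P(c\mid f,d)=\Lambda(c)/r$ for every $d$, whether or not the error is OTS.*

### 3.2 Averaging over Functions and over Priors

Now let the target be a function $\phi:\mathbf X\to\mathbf Y$, and draw $y_F$ from a fixed noise distribution $N(\cdot\mid q,\phi(q))$. Verticality means that $P(d\mid\phi)$ depends on $\phi$ only through its values on $d_{\mathbf X}$. The training noise need not be related to $N$.

The test noise is *homogeneous* if, for each $q$, the uniform $\phi$-average of $N(y\mid q,\phi(q))$ does not depend on $y$. That average is $r^{-1}\sum_u N(y\mid q,u)$, and its sum over $y$ is 1. So the condition says that
$$
\sum_{u\in\mathbf Y}N(y\mid q,u)=1\qquad\text{for all }q,y. \tag{3.2}
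$$
A turn now replaces $\phi$ by $\phi^q$, the function obtained by adding 1 to the single value $\phi(q)$. This gives the following result (see Appendix A).

**Theorem 2 (Theorems W4–W6, Corollary W2).** *If the test noise is homogeneous, Theorem 1 and Corollaries 1 and 2 hold with $\phi$ in place of $f$.*

To average over priors, put the prior into the run and turn it too. Let $\mathbf X$ be finite, and let $\alpha$ denote a prior over functions. Define the prior $\alpha^x$ by $\alpha^x(\phi^x)=\alpha(\phi)$.

**Theorem 3 (Theorems W7 and W8, Corollary W3).** *Suppose that the error is OTS, $P(d\mid\phi)$ is vertical, and both the loss and the test noise are homogeneous. Let $G$ be a distribution over priors that is preserved by $\alpha\mapsto\alpha^x$ for every input $x$. Then:*

*(i) the $G$-average of $P(c\mid m,\alpha)$ is $\Lambda(c)/r$;*

*(ii) the $G$-average of $P(c\mid d,\alpha)$ is $\Lambda(c)/r$ whenever it is defined, that is, whenever $P(d\mid\alpha)>0$ for $G$-almost every $\alpha$.*

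The map $\alpha\mapsto\alpha^x$ permutes the components of $\alpha$. So the hypothesis on $G$ holds for the uniform distribution over priors, as in Theorems W7 and W8. It also holds for every $G$ invariant under all relabelings of the functions, as in Corollary W3. For uniform $G$, the proviso in (ii) says only that some function can generate $d$.

### 3.3 An Example

Take $r=3$, zero-one loss, and a run in which the learner guesses $y_H=0$. One possible cycle is shown in Table 1. The entries $d,h,q,y_H$ and all other rows of the target are common to its three members.

**Table 1: A Cycle of Runs**

| Run | Row $f(q,\cdot)$ | $y_F$ | $f(q,y_F)$ | Cost |
|---|---|---|---|---|
| $\omega$ | (0.5, 0.3, 0.2) | 1 | 0.3 | 1 |
| $T\omega$ | (0.2, 0.5, 0.3) | 2 | 0.3 | 1 |
| $T^2\omega$ | (0.3, 0.2, 0.5) | 0 | 0.3 | 0 |

The algorithm helps determine how much weight this cycle receives. Whatever that weight is, two thirds of it goes to cost 1.

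### 3.4 Extensions to Nonuniform Averages

The proof of Theorem 1 uses one property of $df$: it is preserved by each map $f\mapsto f^x$. The theorem therefore holds, with the same proof, for any distribution over targets having that property. (For invariance conditions in the related setting of optimization, see Igel and Toussaint 2004.)

Wolpert (1996, Section 4.5) asks whether invariance of $G$ under all relabelings is necessary for the conclusion of Corollary W3. Theorem 3 shows that it is not.

Take $|\mathbf X|\ge2$ and $r\ge2$. Let $\alpha_j$ be uniform on the functions with $\sum_x\phi(x)=j$ modulo $r$, and let $G$ be uniform on $\alpha_0,\dots,\alpha_{r-1}$. Every turn sends $\alpha_j$ to $\alpha_{j+1}$, so Theorem 3 applies. Now relabel by exchanging one function of sum 0 with one of sum 1. There are at least two functions of sum 0, so this sends $\alpha_0$ to a prior that gives weight to both sums. That prior is not any $\alpha_j$, so $G$ is not invariant under all relabelings.

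## 4 Differences between This Proof and Earlier Ones

1. *The independence argument.* The shortest version I know observes that an unseen value of a uniformly random function is still uniform given the seen values (Lattimore and Hutter 2011; see also the count in Ebtekar *et al.* 2026). As given there, it concerns noise-free functions and fixed training inputs. Carrying it to full strength takes four steps, which are in substance Wolpert's proof:

   (a) expand the average and move the integral over $f$ inside the sums over the other variables;

   (b) split $df$ into independent parts on and off $d_{\mathbf X}$, and factor the integral;

   (c) show by symmetry and normalization that the mean of $f(q,y)$ is $1/r$;

   (d) sum over $y_F$ using homogeneity, and then sum out the remaining variables.

   The proof in Section 3.1 keeps only the symmetry needed in (c) and the homogeneity needed in (d).

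2. *Independence is not used implicitly.* Let a fair coin decide whether the target has all its rows uniform or is a uniformly random single-valued function. The rows are now dependent, since any one of them reveals the coin, and the split in (b) is unavailable. This distribution is preserved by every map $f\mapsto f^x$, so the proof in Section 3.1 applies word for word.

3. *The pairing argument.* For noise-free Boolean targets and fixed training inputs, a cycle is the familiar pair, and I claim no improvement in that special case. For stochastic binary targets, the argument described by Sterkenburg and Grünwald (2021, Section 2.2.2) proceeds in stages. It fixes the data and an unseen input, balances targets of risk $\rho$ against targets of risk $1-\rho$, and then extends the average over the sampling process. Turning $y_F$ together with the target removes the need to compute a risk. Including $d$ and $q$ in the run removes the last stage. Any number of outputs, any homogeneous loss, and any vertical likelihood are then covered at no extra length.

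4. *Averages over priors.* Theorem W8 has the longest of the original NFL proofs, occupying Wolpert's Appendix D. That proof separates each function into two parts, analyzes an integral of a ratio by permuting the components of $\alpha$, invokes Theorem W4, and recovers the constants by normalization. Here only the permutation is kept, and passing from Theorem W7 to Theorem W8 requires checking one more factor. The assumption in that appendix that no likelihood is exactly zero is also unnecessary.

## Appendix A. Proofs of the Variants

**Proof of Corollary 1.** Let $A$ be any event determined by $(d,h,q,y_H)$. Its indicator is unchanged by a turn. Multiply (3.1) by this indicator and take expectations, to get $rP(C=c,\,A)=\Lambda(c)P(A)$. QED.

**Proof of Corollary 2.** Fix $d$ and delete the first factor of (2.1). The resulting distribution of runs gives cost $c$ with probability $\int df\,P(c\mid f,d)$. A turn preserves $df$ and the four remaining factors, wherever $q$ lies. Take expectations in (3.1). QED.

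**Proof of Theorem 2.** End the run just before the test noise acts, so that $\omega=(\phi,d,h,q,y_H)$. Relative to the uniform distribution of $\phi$, its weight is
$$
P(d\mid\phi)\;P(h\mid d)\;P(q\mid d)\;h(q,y_H). \tag{A.1}
$$
The turn $\phi\mapsto\phi^q$ preserves the uniform distribution. Since the likelihood is vertical and $q\notin d_{\mathbf X}$, it also preserves each factor. Given the run, cost $c$ has probability
$$
K(\omega)=\sum_y N(y\mid q,\phi(q))\,\delta[c,L(y_H,y)].
$$
Around a cycle, $\phi(q)$ takes each value once. So by (3.2),
$$
\sum_{k=0}^{r-1}K(T^k\omega)=\sum_y\delta[c,L(y_H,y)]=\Lambda(c). \tag{A.2}
$$
Taking expectations gives $rP(C=c)=\Lambda(c)$. The two preceding proofs apply with (A.1) and (A.2) in place of (2.1) and (3.1). QED.

**Proof of Theorem 3.** Adjoin $\alpha$ to the run of the preceding proof, and let a turn send $(\alpha,\phi)$ to $(\alpha^q,\phi^q)$. For each $q$, this preserves the product of $G$ with counting measure on functions. Equation (A.2) still holds.

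For (i), the desired average is the expectation of $K$ when runs have weight $\alpha(\phi)$ times (A.1), relative to that product. The new factor is unchanged by a turn, because $\alpha^q(\phi^q)=\alpha(\phi)$.

For (ii), fix $d$. By Bayes' rule, the desired average is the expectation of $K$ when the weight in (i) is divided by $P(d\mid\alpha)$. This divisor is also unchanged, since for $q\notin d_{\mathbf X}$,
$$
P(d\mid\alpha^q)=\sum_\phi\alpha^q(\phi^q)\,P(d\mid\phi^q)=\sum_\phi\alpha(\phi)\,P(d\mid\phi)=P(d\mid\alpha).
$$

In both cases the turn preserves the distribution of runs. Taking expectations in (A.2) gives $E(K)=\Lambda(c)/r$. QED.

## References

Daga, M., and Ramu, S. P. 2026. Which functions do neural networks get wrong? A census of small networks on Boolean functions. arXiv:2612.44259.

Ebtekar, A., Hutter, M., and Sutherland, D. J. 2026. Understanding generalization requires universal induction. arXiv:2609.34458.

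Igel, C., and Toussaint, M. 2004. A no-free-lunch theorem for non-uniform distributions of target functions. *J. Math. Model. Algorithms* **3**, 313–322.

Lattimore, T., and Hutter, M. 2011. No free lunch versus Occam's razor in supervised learning. arXiv:1111.3846.

McKay, J. H. 1959. Another proof of Cauchy's group theorem. *Am. Math. Monthly* **66**, 119.

Rao, R. B., Gordon, D., and Spears, W. 1995. For every generalization action, is there really an equal and opposite reaction? In *Proceedings of the Twelfth International Conference on Machine Learning*. Morgan Kaufmann.

Schaffer, C. 1994. A conservation law for generalization performance. In *Proceedings of the Eleventh International Conference on Machine Learning*, 259–265. Morgan Kaufmann.

Shalev-Shwartz, S., and Ben-David, S. 2014. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, Cambridge.

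Sterkenburg, T. F., and Grünwald, P. D. 2021. The no-free-lunch theorems of supervised learning. *Synthese* **199**, 9979–10015.

Wolpert, D. H. 1992. On the connection between in-sample testing and generalization error. *Complex Syst.* **6**, 47–94.

Wolpert, D. H. 1996. The lack of a priori distinctions between learning algorithms. *Neural Comp.* **8**, 1341–1390.
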